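# One Subspace Fits All: Approximating All Probabilistic Values at the Cost of Their Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic values, which include the Shapley value and weighted Banzhaf values, are standard tools for attribution, and users often need many of them for one utility function. The one-for-all estimator of Li and Yu reads them all off a table with one column per coalition size, and it estimates each column separately. We ask whether the cost of this task is set by the number of columns or by the dimension of the space they occupy, and we show that it is the dimension. Suppose the centered, normalized columns lie within $\epsilon/12$ of an unknown subspace of unknown dimension $r$. We recover all of them to accuracy $\epsilon$ with $O(n\epsilon^{-2}(r+\log n\log^3\frac1\epsilon))$ utility evaluations. This yields every probabilistic value and every datamodel up to a shift common to all players, and all Beta Shapley and weighted Banzhaf values outright. We also prove a lower bound of $\Omega(n\epsilon^{-2}(r+\log n))$, whose first term holds for essentially every arrangement of the columns. For fixed small $\epsilon$, the optimal cost at $r=1$ is $\Theta(n\log n)$. By contrast, a sample fixed in advance needs $\Omega(n^2)$ evaluations, and adaptively choosing only the coalition sizes needs $\Omega(n^{3/2})$.

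## 1 Introduction

Probabilistic values distribute credit among $n$ players, such as training examples or features, by averaging their marginal contributions to a utility function. Which average works best depends on the task (Kwon and Zou, 2022). The same is true of the subsampling fraction in datamodels (Ilyas et al., 2022). It is therefore useful to approximate the whole family and choose afterwards.

Li and Yu (2024) began the study of this problem with their One-sample-Fits-All (OFA) framework. For fixed accuracy, their one-for-all estimator uses $O(n\log n)$ evaluations for Beta Shapley values and $O(n^{3/2}\log n)$ for weighted Banzhaf values. Their bound grows to $O(n^2\log n)$ for values concentrated on one coalition size. Later work removed the factor $\log n$ for a prescribed value (Li, Yu and Low, 2026) and reduced variance with learned surrogates (Witter et al., 2025; Liu et al., 2026).

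These guarantees do not depend on how the different values of one utility function relate to each other. Yet those values may all be combinations of a few vectors. This suggests a question that, to our knowledge, has not been studied:

*If the probabilistic values of a utility function occupy only $r$ dimensions, can all of them be approximated for the price of $r$ values, without knowing this beforehand?*

We answer it with matching upper and lower bounds. For fixed small accuracy and fixed confidence, our results are as follows.

- Up to a common shift, all probabilistic values and datamodels can be approximated simultaneously with $O(n(r+\log n))$ evaluations. Here $r$ is the approximate dimension of the OFA table. The estimator is accurate for every bounded utility function and is not told $r$.
- This cost is optimal for every $r\ge1$. The term $nr$ is needed for essentially every arrangement of the columns, even when the arrangement is known.
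- Adaptivity is essential. At $r=1$, non-adaptive estimators need $\Omega(n^2)$ evaluations. The OFA sampling scheme needs $\Omega(n^{3/2})$ even if its distribution over sizes is retuned after every evaluation.
- We have $r=O(\log n)$ for bounded-degree, monotone, submodular and stable utility functions. For these, $O(n\log n)$ evaluations also give all weighted Banzhaf values.

## 2 Preliminaries

Let $n\ge4$ and $U:2^{[n]}\to[-1,1]$. A *query* is one evaluation of $U$. We write $s=|S|$, let $\mathbb E_s$ average over uniform subsets of size $s$, and put $\bar u_s=\mathbb E_s[U(S)]$. Vector norms are Euclidean.

A probabilistic value is specified by a probability vector $\mathbf m\in\mathbb R^n$:
$$\phi_i=\sum_{s=1}^n m_s(\phi^+_{i,s}-\phi^-_{i,s-1}),\qquad \phi^+_{i,s}=\mathbb E_s[U(S)\mid i\in S],\quad \phi^-_{i,s}=\mathbb E_s[U(S)\mid i\notin S].$$
It is a semi-value if $m_s=\binom{n-1}{s-1}\int w^{s-1}(1-w)^{n-s}\,d\mu(w)$ for a probability measure $\mu$ on $[0,1]$. A point mass at $w$ gives the weighted Banzhaf value WB-$w$. Beta distributions with both parameters at least $1$ give the Beta Shapley values.

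OFA estimates the table $\{\phi^\pm_{i,s}\}$, as Stratified SVARM does for the Shapley value (Kolpaczki et al., 2024). We work with a normalized form of this table. Let $d=n-1$, let $H=\mathbf 1^\perp$, and let $P$ be the orthogonal projector onto $H$. For $0<s<n$, define
$$c_s=\sqrt{\frac{n(n-1)}{s(n-s)}},\qquad x_S=c_sP\mathbf 1_S,\qquad \theta_s=\mathbb E_s[U(S)\,x_S].$$
We call $\theta_1,\dots,\theta_{n-1}$ the *columns* of $U$. Direct calculation gives $\mathbb E_s x_S=0$, $\mathbb E_s x_Sx_S^\top=P$ and $\|x_S\|^2=d$. By Cauchy–Schwarz, any random variable $Y$ coupled with a uniform $S$ of size $s$ satisfies
$$\|\mathbb E[Yx_S]\|^2\le\mathbb E[Y^2].\tag{1}$$
In particular, $\|\theta_s\|\le1$. The table is recovered as
$$\phi^+_{i,s}=\bar u_s+\frac{n\theta_{s,i}}{sc_s},\qquad \phi^-_{i,s}=\bar u_s-\frac{n\theta_{s,i}}{(n-s)c_s}.\tag{2}$$
Consequently,
$$P\phi=\sum_{s=1}^{n-1}a_s\theta_s,\qquad a_s=\frac n{c_s}\Big(\frac{m_s}s+\frac{m_{s+1}}{n-s}\Big).\tag{3}$$
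We write $\kappa(\mathbf m)=\sum_sa_s$, so that $\|P\phi\|\le\kappa(\mathbf m)$. The *centered value* $P\phi$ determines all differences $\phi_i-\phi_j$, and hence the ranking of the players.

**Definition 1.** For a finite family $\mathbf v$ of vectors, $r_\epsilon(\mathbf v)$ is the least dimension of a linear subspace within distance $\epsilon$ of every member. The *$\epsilon$-dimension* of $U$ is $r_\epsilon(U)=r_\epsilon(\theta_1,\dots,\theta_{n-1})$.

Taking $\mathbf m=e_1,\dots,e_{n-1}$ in (3) gives a triangular system with positive diagonal. Thus $r_0(U)$ is exactly the dimension of the span of all centered probabilistic values of $U$.

## 3 Motivations

**Reuse Across Sizes.** OFA reuses each query for every player, but only within one column. Estimating a column from scratch costs about $n/\epsilon^2$ queries, so the table costs $n^2/\epsilon^2$. If an $r$-dimensional subspace containing the columns were known, each column would cost only about $r/\epsilon^2$. Learning $r$ columns in full and regressing the others on them would then cost about $nr/\epsilon^2$.

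**The Cost of Verification.** An estimator that is accurate for every $U$ must notice when a column leaves the current subspace. With independent uniform coalitions, this check takes about $\sqrt n/\epsilon^2$ queries per column. We use correlated coalitions to measure one random projection of a column directly, which removes the factor $\sqrt n$. Table 1 shows the effect.

| Access to $U$ | Lower bound | Upper bound |
|---|---|---|
| Non-adaptive queries | $\Omega(n^2)$ | $O(n^2)$ |
| Adaptive sizes, uniform coalitions | $\Omega(n(r+\sqrt n))$ | $O(n(r+\sqrt n\log n))$ |
| Adaptive queries | $\Omega(n(r+\log n))$ | $O(n(r+\log n))$ |

*Table 1: Queries needed for all centered probabilistic values at dimension $r\ge1$, for fixed small accuracy and fixed confidence. All entries are proved below.*

**Related Techniques.** Trying the current subspace before learning a vector from scratch is familiar from adaptive matrix completion (Krishnamurthy and Singh, 2013) and lifelong learning (Balcan et al., 2015). Our pruning step is essentially the semidefinite refinement of Cao et al. (2022). Their analysis learns new directions to accuracy of order $\epsilon/\sqrt r$, which would cost another factor of $r$ here. We avoid this by halving the tolerance in stages and using a determinant argument like those for greedy reduced bases (DeVore et al., 2013).

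Dimension-free access to the linear part of a function through noise operators appears in Matulef et al. (2010) and De et al. (2019). The signed average we use to isolate that part is Pisier's (1980).

On the game-theoretic side, Fried (2026) describes which information all semi-values jointly retain. Shin et al. (2026) use a low-rank kernel to make each utility evaluation cheaper, whereas we reduce the number of evaluations.

## 4 Main Results

Our estimator uses two subroutines. The first comes from Lugosi and Mendelson (2019). Given $N\ge C\log(2/\eta)$ independent copies of a vector with covariance $\Sigma$, their estimate of its mean has error
$$O\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|_{\rm op}\log(2/\eta)/N}\Big)$$
with probability at least $1-\eta$.

For a subspace $W\subseteq H$ with projector $P_W$, apply this to $U(S)P_Wx_S$, whose covariance is at most $P_W$. Then project the result onto the unit ball of $W$. We call this procedure $\mathrm{Mean}(s,W,\alpha,\eta)$. It uses $O((\dim W+\log\frac2\eta)/\alpha^2)$ queries, and with probability at least $1-\eta$ its output is within $\alpha$ of $P_W\theta_s$.

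The second subroutine checks a proposed column.

**Lemma 1.** *Let $0<\beta\le\frac12$, and let $v\in H$ satisfy $\|v\|\le1$. There is a procedure $\mathrm{Test}(s,v,\beta,\eta)$ that, with probability at least $1-\eta$, accepts if $\|\theta_s-v\|\le\beta$ and rejects if $\|\theta_s-v\|\ge2\beta$. One call for each $s=1,\dots,n-1$ uses $O(n\beta^{-2}\log^3\frac2\beta\log\frac2\eta)$ queries in total.*

> **Algorithm 1: One Subspace Fits All**
>
> **Input:** query access to $U$, accuracy $0<\epsilon\le\frac14$, failure probability $0<\delta\le\frac12$.
>
> Let $J\ge0$ be the integer with $2^J\epsilon/12\in[\frac1{64},\frac1{32})$, and set $W\gets\{0\}$.
>
> For $j=J,J-1,\dots,0$, put $\alpha=2^j\epsilon/12$ and $\eta=\delta/(6n2^j)$, and make the following pass.
>
> 1. For $s=1,\dots,n-1$:
>    - Set $\hat\theta_s\gets\mathrm{Mean}(s,W,\alpha,\eta)$.
>    - If $\mathrm{Test}(s,\hat\theta_s,6\alpha,\eta)$ rejects, set $\hat\theta_s\gets\mathrm{Mean}(s,H,\alpha,\eta)$ and $W\gets W+\operatorname{span}(\hat\theta_s)$.
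> 2. Minimize $\operatorname{tr}X$ subject to $0\preceq X\preceq P$ and $\hat\theta_s^\top(P-X)\hat\theta_s\le(13\alpha)^2$ for all $s$. Replace $W$ by the span of the eigenvectors of $X$ with eigenvalue at least $\frac12$.
>
> **Output:** $\hat\theta_1,\dots,\hat\theta_{n-1}$.

**Theorem 1.** *For every $U$, with probability at least $1-\delta$, Algorithm 1 achieves $\max_s\|\hat\theta_s-\theta_s\|\le\epsilon$ and uses*
$$O\Big(\frac n{\epsilon^2}\Big(r_{\epsilon/12}(U)+\log\frac n\delta\,\log^3\frac1\epsilon\Big)\Big)$$
*queries.*

No spectral gap or incoherence is assumed, and the leading term has no logarithmic factor.

### 4.1 All Probabilistic Values and Datamodels

Li and Yu (2024) tune their sampling distribution to a single value by minimizing a variance formula. When all sizes $0<s<n$ are included, its minimum is
$$D^*(\mathbf m)=n\Big(\sum_{s=1}^{n-1}\sqrt{\tfrac{m_s^2}s+\tfrac{m_{s+1}^2}{n-s}}\Big)^2.$$
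Spending $n/\epsilon^2$ queries on that one value guarantees root mean squared error $\epsilon\sqrt{D^*(\mathbf m)}$ (Li, Yu and Low, 2026). The output of Algorithm 1 gives essentially this accuracy for all values at once.

**Proposition 1.** *Suppose $\hat\theta_s\in H$ and $\|\hat\theta_s-\theta_s\|\le\epsilon$ for all $s$.*

1. *For every $\mathbf m$, we have $\|\sum_sa_s\hat\theta_s-P\phi\|\le\epsilon\kappa(\mathbf m)\le\epsilon\sqrt{nD^*(\mathbf m)/(n-1)}$.*
2. *With $O(n\epsilon^{-2}\log\frac n\delta)$ further queries and probability at least $1-\delta$, all semi-values are approximated without centering, each with error at most $\sqrt2\,\epsilon\int(w(1-w))^{-1/2}d\mu(w)$.*
3. *Let $\omega_0,\dots,\omega_n\ge0$, with $\omega_s>0$ for some $0<s<n$. Let the datamodel $(b,y)$ minimize $\sum_s\omega_s\mathbb E_s(U(S)-b-\sum_{i\in S}y_i)^2$. Then*
$$Py=\frac{\sum_{0<s<n}\omega_s\theta_s/c_s}{\sum_{0<s<n}\omega_s/c_s^2},$$
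*so $Py$ is approximated to within $\epsilon$ times the sum of these coefficients.*

The integral in part 2 is finite and independent of $n$ for Beta Shapley values and for WB-$w$ with $0<w<1$. All the guarantees hold on one event, so a value may be selected after inspecting the estimates.

### 4.2 Utility Functions of Small Dimension

Let $S_s$ consist of the first $s$ players in a uniformly random order, and let
$$\Lambda(U)=\sum_{s=1}^n\mathbb E|U(S_s)-U(S_{s-1})|.$$
In data valuation, this is the expected total variation of a learning curve.

**Proposition 2.**

1. *If $U$ is a linear combination of unanimity games $S\mapsto\mathbb 1[T\subseteq S]$ whose sets $T$ have $k$ distinct nonzero sizes, then $r_0(U)\le k$.*
2. *Every $U$ satisfies $r_\epsilon(U)\le1+2\Lambda(U)/\epsilon^2$.*
3. *We have $\Lambda(U)\le2$ if $U$ is monotone, and $\Lambda(U)\le4$ if $U$ is submodular or supermodular. If $U$ is stable in the sense that $\mathbb E|U(S_s)-U(S_{s-1})|\le B/s$, then $\Lambda(U)\le B(1+\log n)$.*

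For fixed $\epsilon$, $\delta$, $k$ and $B$, Algorithm 1 therefore uses $O(n\log n)$ queries on each of these classes. It does not need to know which class, if any, contains $U$.

### 4.3 The Dimension Determines the Cost

Our first lower bound applies to an arbitrary arrangement of the columns at the middle sizes. The arrangement is placed in $H$ by a Gaussian map. By the Johnson–Lindenstrauss lemma, this map preserves all its norms and pairwise distances up to a factor $1+o(1)$ with high probability.

**Theorem 2.** *Let $n$ be sufficiently large and $\epsilon\ge2^{-n/10}$. Let $\mathbf v=(v_1,\dots,v_{n-1})$ be vectors in $\mathbb R^n$ of norm at most $1/80$, with $v_s=0$ unless $n/4\le s\le3n/4$. Let $\Gamma:\mathbb R^n\to H$ have independent $\mathcal N(0,1/d)$ entries in orthonormal bases. There is a random utility function $U$, coupled with $\Gamma$, with the following properties.*

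1. *With probability $1-o(1)$, we have $\max_s\|\theta_s-\Gamma v_s\|\le\epsilon/24$ and $r_{\epsilon/12}(U)\le r_{\epsilon/72}(\mathbf v)$.*
2. *Suppose an adaptive estimator, which may know $\mathbf v$, satisfies $\Pr(\|\hat\theta_s-\theta_s\|\le\epsilon)\ge\frac23$ for each $s$. Then its expected number of queries is at least*
$$\frac{(n-1)\,r_{9\epsilon}(\mathbf v)}{432\,\epsilon^2}.$$

Thus the leading term of Theorem 1 is optimal for each such arrangement, up to constant factors in the cost and the tolerance.

The next theorem concerns estimators that are asked only for probabilistic values. Let $\mathcal U_r=\{U:r_{\epsilon/12}(U)\le r\}$. An estimator is *$\epsilon$-accurate* on a class if, for every $U$ in the class, with probability at least $\frac34$ it approximates $P\phi$ to within $\epsilon\kappa(\mathbf m)$ for all $\mathbf m$. It is *size-adaptive* if at each step it chooses a size, based on the past, and receives a fresh uniform coalition of that size with its utility.

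**Theorem 3.** *There is a constant $\epsilon_0>0$ such that the following holds for sufficiently large $n$ and $2^{-n/10}\le\epsilon\le\epsilon_0$. Consider an estimator that makes at most $T$ queries.*

1. *If it is $\epsilon$-accurate on $\mathcal U_r$, where $1\le r\le n-1$, then $T=\Omega(n(r+\log n)/\epsilon^2)$.*
2. *If it is non-adaptive and $\epsilon$-accurate on the monotone members of $\mathcal U_1$, then $T=\Omega(n^2/\epsilon^2)$.*
3. *If it is size-adaptive and $\epsilon$-accurate on $\mathcal U_1$, then $T=\Omega(n^{3/2}/\epsilon^2)$.*
4. *If it is $\epsilon$-accurate on $\mathcal U_0$ with $\phi$ in place of $P\phi$, then $T=\Omega(n^2\log n/\epsilon^2)$.*

Stopping Algorithm 1 when it exceeds the bound of Theorem 1 gives an estimator with a fixed budget. The complexity of $\mathcal U_r$ is therefore $\Theta(n(r+\log n))$ for fixed $\epsilon\le\epsilon_0$. Throughout the stated range of $\epsilon$, it is $\Theta(nr/\epsilon^2)$ once $r\ge\log n\log^3\frac1\epsilon$. Part 4 shows that centering cannot be dropped for the full family of probabilistic values.

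## 5 Conclusion

The cost of approximating all centered probabilistic values and datamodels is governed by the dimension of the table that generates them. An estimator can attain this cost without any promise about the utility function, provided it uses both adaptivity and correlated coalitions.

Some gaps remain. The additive terms in our bounds differ by a factor of $\log^3\frac1\epsilon$. For weighted Banzhaf values alone, the $O(n^{3/2}\log n)$ bound of Li and Yu is better than ours when the dimension is much larger than $\sqrt n\log n$. We have not optimized the constants or evaluated the estimator empirically.

## References

- M.-F. Balcan, A. Blum and S. Vempala (2015). Efficient representations for lifelong learning and autoencoding. *COLT*.
- X. Cao, W. Liu and S. Vempala (2022). Provable lifelong learning of representations. *AISTATS*.
- A. De, E. Mossel and J. Neeman (2019). Is your function low-dimensional? *COLT*.
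- R. DeVore, G. Petrova and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*.
- L. Devroye, A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Computing*.
- M. Fried (2026). What semivalues cannot see: the information content of anonymous marginal values. arXiv:2607.07013.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc and A. Madry (2022). Datamodels: predicting predictions from training data. *ICML*.
- P. Kolpaczki, V. Bengs, M. Muschalik and E. Hüllermeier (2024). Approximating the Shapley value without marginal contributions. *AAAI*.
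- A. Krishnamurthy and A. Singh (2013). Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.
- Y. Kwon and J. Zou (2022). WeightedSHAP: analyzing and improving Shapley based feature attributions. *NeurIPS*.
- W. Li and Y. Yu (2024). One sample fits all: approximating all probabilistic values simultaneously and efficiently. *NeurIPS*.
- W. Li, Y. Yu and B. K. H. Low (2026). Adalina: adaptive linear approximation for the Shapley value and beyond. *ICML*.
- Z. Liu, K. Lee, Y. Zhang and W. Tang (2026). First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.
- G. Lugosi and S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*.
- K. Matulef, R. O'Donnell, R. Rubinfeld and R. Servedio (2010). Testing halfspaces. *SIAM J. Computing*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
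- G. Pisier (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. École Norm. Sup.*
- S. Shin, D. Rho and M. Kang (2026). On the low rank theory of Data Shapley: a kernel perspective. arXiv:2611.36228.
- R. T. Witter, Y. Liu and C. Musco (2025). Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849.

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $\operatorname{top}(g)$ be the set of indices of the $s$ largest coordinates of $g$, and put $f(g)=U(\operatorname{top}(g))$. Evaluating $f$ costs one query. Let $k=\min(s,n-s)$, and note that $c_s^2\ge n/k$. We use the Hermite and Efron–Stein decompositions of $f$ (O'Donnell, 2014, Chapters 11 and 8).

*Case 1: $k\ge\beta^6n$.* We estimate the random projection $\langle\theta_s,g\rangle$ and compare it with $\langle v,g\rangle$.

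By symmetry, $\mathbb E[g\mid\operatorname{top}(g)=S]$ is constant on $S$ and on its complement. Its coordinates sum to zero, because $\langle\mathbf 1,g\rangle$ is independent of the ranking. It therefore equals $\gamma x_S$, where
$$\gamma d=c_s\,\mathbb E\sum_{i\in\operatorname{top}(g)}g_i\ge\frac{c_sk}{\sqrt\pi}.$$
For the inequality, the expected sum is the same for $s$ and $n-s$. The $k$ largest coordinates sum to at least the maxima of $k$ disjoint pairs, each of which has mean $1/\sqrt\pi$. Hence $\gamma^2\ge k/(\pi n)$.

Write $f=\sum_jf_j$ for the Hermite decomposition. Then $\sum_j\mathbb Ef_j^2\le1$, the linear part is $f_1(g)=\gamma\langle\theta_s,g\rangle$, and
$$\mathbb E\big[f(\rho g+\sqrt{1-\rho^2}\,g')\mid g\big]=\sum_j\rho^jf_j(g).$$

Let $\ell$ be the least positive integer with $\ell2^{-\ell}\le\gamma\beta/200$, so $\ell=O(\log\frac2\beta)$. Bernstein's inequality gives $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $\ell$. By duality and Carathéodory's theorem, there is a finitely supported signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $\|\nu\|\le2\ell$, with $\int p\,d\nu=p'(0)$ for all such $p$. Its first moment is $1$, and its other moments of order at most $\ell$ vanish. Its higher moments are at most $\ell2^{-\ell}$ in absolute value.

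Draw $\rho$ from $|\nu|/\|\nu\|$ and set
$$Y=\gamma^{-1}\|\nu\|\operatorname{sign}(\nu\{\rho\})\,f\big(\rho g+\sqrt{1-\rho^2}\,g'\big).$$
Then $|Y|\le2\ell/\gamma$, and orthogonality gives $\mathbb E(\mathbb E[Y\mid g]-\langle\theta_s,g\rangle)^2\le(\beta/200)^2$. Let $\bar Y$ average $\lceil(400\ell/(\gamma\beta))^2\rceil$ copies of $Y$, with the same $g$ and fresh $\rho,g'$. We obtain
$$\mathbb E(\bar Y-\langle\theta_s,g\rangle)^2\le2(\beta/200)^2,$$
so the error exceeds $\beta/10$ with probability at most $0.005$.

Vote to accept if $|\bar Y-\langle v,g\rangle|\le\beta$. The variable $\langle\theta_s-v,g\rangle$ has the law of $\|\theta_s-v\|Z$, with $Z$ standard normal.

- If $\|\theta_s-v\|\le\beta$, the vote accepts with probability at least $\Pr(|Z|\le0.9)-0.005>0.6$.
- If $\|\theta_s-v\|\ge2\beta$, it accepts with probability at most $\Pr(|Z|\le0.55)+0.005<0.45$.

The test takes the majority of $O(\log\frac2\eta)$ independent votes. It uses $O(\frac nk\beta^{-2}\log^2\frac2\beta\log\frac2\eta)$ queries. The sum of $n/k$ over the sizes in this case is $O(n\log\frac2\beta)$, which gives the claimed total.

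*Case 2: $k<\beta^6n$.* There are at most $2\beta^6n$ such sizes, so it suffices to give a test with $O(\beta^{-8}\log\frac2\eta)$ queries. Complementing all coalitions replaces $\theta_s$ by $-\theta_{n-s}$, so we may assume $s=k\le n/4$.

Let $\psi(z)=\Pr(i\in\operatorname{top}(g)\mid g_i=z)$. The other coordinates are exchangeable, so (2) gives
$$\mathbb E[f\mid g_i]=\phi^-_{i,s}+\psi(g_i)(\phi^+_{i,s}-\phi^-_{i,s})=\phi^-_{i,s}+\psi(g_i)\frac{nc_s}d\theta_{s,i}.$$
The first Efron–Stein level of $f$ thus has squared norm $\lambda\|\theta_s\|^2$, where $\lambda=(nc_s/d)^2\operatorname{Var}\psi(g_1)$ depends only on $n$ and $s$.

We have $\mathbb E\psi(g_1)=s/n\le\frac14$. If $z$ lies in the upper Gaussian tail of probability $s/(2n)$, then at most $s/2$ other coordinates exceed $z$ in expectation. Markov's inequality then gives $\psi(z)\ge\frac12$. Hence $\operatorname{Var}\psi(g_1)\ge s/(32n)$ and $\lambda\ge1/32$.

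Obtain $g^\rho$ from $g$ by keeping each coordinate with probability $\rho=\beta^2/128$ and resampling it otherwise. This multiplies level $j$ by $\rho^j$, so
$$0\le\frac{\mathbb E[f(g)f(g^\rho)-f(g)f(g')]}{\rho\lambda}-\|\theta_s\|^2\le\frac\rho\lambda\le\frac{\beta^2}4.$$
By Hoeffding's inequality, $O(\beta^{-8}\log\frac2\eta)$ queries estimate $\|\theta_s\|^2$ to within $\beta^2/2$, with failure probability at most $\eta/2$.

The variable $U(S)\langle v,x_S\rangle$ has mean $\langle v,\theta_s\rangle$ and variance at most $1$. A median of means estimates this to within $\beta^2/4$ using $O(\beta^{-4}\log\frac2\eta)$ queries, with the same failure probability. Together, these give $\|\theta_s-v\|^2$ to within $\beta^2$. Accept if the estimate is at most $2.5\beta^2$. ∎

**Proof of Theorem 1.** Each subroutine call uses fresh randomness, and each pass makes fewer than $3n$ calls. All calls therefore succeed with probability at least $1-\sum_{j\ge0}3n\delta/(6n2^j)=1-\delta$. We work on this event.

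Let $r=r_{\epsilon/12}(U)$. Choose an $r$-dimensional subspace $V\subseteq H$ within $\epsilon/12$ of every column, and recall that $\alpha\ge\epsilon/12$ in every pass. We claim that each pass starts with
$$\dim W\le2r\qquad\text{and}\qquad\max_s\operatorname{dist}(\theta_s,W)\le64\alpha.\tag{4}$$
This holds initially, since $\|\theta_s\|\le1\le64\alpha$.

*Accuracy and pruning.* An accepted estimate has error less than $12\alpha$, and a replaced estimate has error at most $\alpha$. In the last pass $12\alpha=\epsilon$, which proves the accuracy claim.

Every $\hat\theta_s$ is within $13\alpha$ of $V$, so $P_V$ is feasible in step 2 and $\operatorname{tr}X\le r$. The new $W$ thus has dimension at most $2r$. Since $P-X\succeq\frac12(P-P_W)$,
$$\operatorname{dist}(\theta_s,W)\le12\alpha+13\sqrt2\,\alpha<32\alpha.$$
This is (4) for the next pass.

*The number of rejections.* Consider a pass that starts with the subspace $W_0$ and has $N$ rejections. A rejected estimate is more than $6\alpha$ from $\theta_s$ and within $\alpha$ of $P_W\theta_s$. So $\operatorname{dist}(\theta_s,W)>5\alpha$, and the vector added is more than $4\alpha$ from the current $W$.

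Project the added vectors onto $W_0^\perp$ and divide by $2\alpha$. Call the results $z_1,\dots,z_N$, and let $V'$ be the projection of $V$ onto $W_0^\perp$. Then
$$\|z_i\|\le33,\qquad\operatorname{dist}(z_i,V')\le1,\qquad\operatorname{dist}(z_i,\operatorname{span}(z_1,\dots,z_{i-1}))>2.$$
By the last inequality, their Gram determinant is at least $4^N$. Write their Gram matrix as $A+B$, where $A$ and $B$ are the Gram matrices of the components in $V'$ and orthogonal to $V'$. Then $\operatorname{rank}A\le r$, $\operatorname{tr}A\le33^2N$ and $\operatorname{tr}B\le N$. For $r\ge1$,
$$4^N\le\det(I+A+B)\le\det(I+A)\,e^{\operatorname{tr}B}\le\Big(1+\frac{33^2N}r\Big)^re^N.$$
Hence $(4/e)^{N/r}\le1+33^2N/r$, which forces $N=O(r)$. For $r=0$ we get $4^N\le e^N$, so $N=0$.

*The number of queries.* Throughout a pass, $\dim W=O(r)$. Put $L=\log\frac2\eta=O(j+\log\frac n\delta)$. The projected estimates, the full estimates and the tests together use
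$$O\Big(\alpha^{-2}\big(n(r+L)+r(n+L)+nL\log^3\tfrac1\epsilon\big)\Big)$$
queries. Since $r\le n$ and $\alpha^{-2}=144\cdot4^{-j}\epsilon^{-2}$, summing over $j$ proves the theorem. ∎

**The other upper bounds in Table 1.** Calling $\mathrm{Mean}(s,H,\epsilon,\delta/n)$ for every $s$ is non-adaptive and gives the first row.

For the second row, replace Lemma 1 by the following test. Take the inner product of two independent averages of $N$ copies of $U(S)x_S-v$. Its mean is $\|\theta_s-v\|^2$, and its variance is at most $2\|\theta_s-v\|^2/N+d/N^2$. With $N=\lceil C\sqrt n/\beta^2\rceil$, comparison with $2.5\beta^2$ is correct with probability at least $\frac23$ by Chebyshev's inequality. Take the majority of $O(\log\frac2\eta)$ repetitions. The resulting algorithm is size-adaptive, and the proof above bounds its cost by $O(n\epsilon^{-2}(r+\sqrt n\log\frac n\delta))$.

## B Proofs of Propositions

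**Proof of Proposition 1.** The first inequality in part 1 follows from (3). For the second, Cauchy–Schwarz gives
$$a_s=\sqrt{\frac nd}\Big(m_s\sqrt{\frac{n-s}s}+m_{s+1}\sqrt{\frac s{n-s}}\Big)\le\sqrt{\frac nd}\sqrt{n\Big(\frac{m_s^2}s+\frac{m_{s+1}^2}{n-s}\Big)}.$$

For part 2, use the further queries to estimate every $\bar u_s$ to within $\epsilon$, by Hoeffding's inequality and a union bound. Let $0<w<1$ and $b_s=\binom nsw^s(1-w)^{n-s}$. The value WB-$w$ satisfies
$$w(1-w)\phi=\sum_{s=0}^nb_s\mathbb E_s[U(S)(\mathbf 1_S-w\mathbf 1)]=\sum_{s=1}^{n-1}\frac{b_s}{c_s}\theta_s+\sum_{s=0}^nb_s\Big(\frac sn-w\Big)\bar u_s\mathbf 1.$$
The binomial moments give
$$\sum_{s=1}^{n-1} \frac{b_s}{c_s^2}=w(1-w),\qquad\sum_{s=0}^n b_s\Big(\frac sn-w\Big)^2=\frac{w(1-w)}n.$$
By Cauchy–Schwarz, substituting the estimates changes each of the two terms by at most $\epsilon\sqrt{w(1-w)}$ in norm. The two errors are orthogonal. Divide by $w(1-w)$ and integrate with respect to $\mu$.

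For part 3, write $\sum_{i\in S}y_i=\bar ys+\langle Py,x_S\rangle/c_s$, where $\bar y$ is the mean coordinate of $y$. The terms of the objective that involve $Py$ are
$$\sum_{0<s<n}\omega_s\big(\|Py\|^2/c_s^2-2\langle Py,\theta_s\rangle/c_s\big).$$
Minimizing this quadratic gives the formula. ∎

**Proof of Proposition 2.** By symmetry, column $s$ of the unanimity game of $T$ is a multiple of $P\mathbf 1_T$, with a coefficient that depends only on $n$, $s$ and $|T|$. If $U$ has coefficients $\alpha_T$, all its columns lie in the span of the $k$ vectors $\sum_{|T|=t}\alpha_TP\mathbf 1_T$. This proves part 1, which also follows from Fried (2026, Theorem 3.1).

For part 2, let $0<s,t<n$. Symmetry gives $\mathbb E[x_{S_t}\mid S_s]=\rho x_{S_s}$ for a scalar $\rho$ that depends only on $n$, $s$ and $t$. Therefore
$$\theta_t-\rho\theta_s=\mathbb E[(U(S_t)-U(S_s))x_{S_t}].$$
Let $\Lambda_s$ be the sum of the first $s$ terms of $\Lambda(U)$. By (1) and $|U|\le1$,
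$$\operatorname{dist}(\theta_t,\operatorname{span}\theta_s)^2\le\mathbb E(U(S_t)-U(S_s))^2\le2|\Lambda_t-\Lambda_s|.$$
Group the sizes by the value of $\lfloor2\Lambda_s/\epsilon^2\rfloor$, and choose one column from each group. There are at most $1+2\Lambda(U)/\epsilon^2$ groups, and the chosen columns span a subspace within $\epsilon$ of all columns.

For part 3, the monotone case telescopes and the stable case is a harmonic sum. Let $U$ be submodular, fix an order, and let $A$ be the set of players whose marginal contribution is positive. Deleting the other players can only increase these contributions, so they sum to at most $U(A)-U(\emptyset)$. The total variation along the order is at most
$$2(U(A)-U(\emptyset))-(U([n])-U(\emptyset))\le4.$$
For supermodular $U$, apply this to $-U$. ∎

## C Proofs of Theorems 2 and 3

We may assume that an estimator does not repeat a query it chooses itself, and that its column estimates lie in $H$.

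We use one concentration fact throughout. Suppose that, given some parameters, the utilities at a size $s\in[n/4,3n/4]$ are independent signs. Then $\theta_s$ and $\sqrt n\,\bar u_s$ each have mean squared distance at most $n/\binom ns\le n2^{-n/2}$ from their conditional means. Since $\epsilon\ge2^{-n/10}$, Markov's inequality and a union bound give:

> **(F)** With probability $1-o(1)$, all these quantities are within $\epsilon/24$ of their conditional means.

**Proof of Theorem 2.**

*Step 1: constructing $U$.* Let $n/4\le s\le3n/4$, so that $c_s^2\le16/3$. The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). For a unit vector $y\in H$, this gives
$$\mathbb E_s\langle y,x_S\rangle^4\le c_s^4\big(s/n+3s^2/n^2\big)\le100.$$

Let $h(z)=\frac12\sin2z$, and define $R(w)=w-\mathbb E_s[h(\langle w,x_S\rangle)x_S]$ for $w\in H$. Then $R(0)=0$, and the Jacobian of $R$ is $\mathbb E_s[(1-\cos2\langle w,x_S\rangle)x_Sx_S^\top]$. Since $0\le1-\cos2z\le2z^2$, its operator norm is at most $200\|w\|^2$. This is at most $\frac12$ on the ball of radius $1/20$.

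For $u\in H$ with $\|u\|\le1/40$, the map $w\mapsto u+R(w)$ is thus a contraction of that ball. Its fixed point $w_s(u)$ is $2$-Lipschitz in $u$. Extend $w_s$ to $H$ by first projecting onto the ball of radius $1/40$, and put $h_S(u)=h(\langle w_s(u),x_S\rangle)$. Then $|h_S|\le\frac12$, the function $h_S$ is $2\sqrt d$-Lipschitz, and
$$\mathbb E_s[h_S(u)x_S]=u\qquad\text{whenever }\|u\|\le1/40.$$

Given $\Gamma$, at every size with $v_s\ne0$ let the $U(S)$ be independent signs with means $h_S(\Gamma v_s)$. At the other sizes, let $U$ be any fixed function of the size alone, so that $\theta_s=0$ there.

With probability $1-o(1)$, we have $\|\Gamma\|_{\rm op}\le3$ and $\|\Gamma v_s\|\le2\|v_s\|\le1/40$ for all $s$. Then (F) gives $\max_s\|\theta_s-\Gamma v_s\|\le\epsilon/24$. If a subspace is within $\epsilon/72$ of every $v_s$, its image under $\Gamma$ is within $\epsilon/12$ of every $\theta_s$. This proves part 1.

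*Step 2: an information inequality.* We adapt the proof of the van Trees inequality (Gill and Levit, 1995), using a bounded vector field so that it controls a success probability.

Call a query *informative* if its size $s$ has $v_s\ne0$. Let $N_s$ be the expected number of informative queries of size $s$, and define
$$G=\frac6d\sum_sN_sv_sv_s^\top.$$
For each fixed random seed of the estimator, there are finitely many transcripts. A transcript with informative queries $S_1,S_2,\dots$ of sizes $s_1,s_2,\dots$ has likelihood
$$L(\Gamma)=\prod_j\frac{1+U(S_j)h_{S_j}(\Gamma v_{s_j})}2,$$
which is a positive Lipschitz function of $\Gamma$.

Fix $y\in\mathbb R^n$. Let $\xi\in H$ be the gradient of $u\mapsto\log L(\Gamma+uy^\top)$ at $u=0$. It exists almost surely and equals
$$\xi=\sum_j\langle y,v_{s_j}\rangle\frac{U(S_j)\,\nabla h_{S_j}(\Gamma v_{s_j})}{1+U(S_j)h_{S_j}(\Gamma v_{s_j})}.$$
Given $\Gamma$ and the past, $U(S_j)/(1+U(S_j)h_{S_j})$ has mean zero and variance $1/(1-h_{S_j}^2)\le4/3$. Also $\|\nabla h_{S_j}\|^2\le4d$. Hence $\mathbb E[\xi\mid\Gamma]=0$ and $\mathbb E\|\xi\|^2\le d^2y^\top Gy$. It follows that
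$$\mathbb E\|d\,\Gamma y-\xi\|^2\le d^2\,y^\top(I+G)y.\tag{5}$$

Let $F(z)=z/\sqrt{4\epsilon^2+\|z\|^2}$ on $H$. Then $\|F\|\le1$ and
$$\operatorname{div}F(z)\ge\frac{d-1}{\sqrt{4\epsilon^2+\|z\|^2}}.$$
Fix $s$ and put $z=\Gamma v_s-\hat\theta_s$. By part 1 and the accuracy assumption, $\Pr(\|z\|\le2\epsilon)\ge\frac12$. So $\mathbb E\operatorname{div}F(z)\ge(d-1)/(4\sqrt2\,\epsilon)$.

Let $b_1,\dots,b_d$ be an orthonormal basis of $H$. Apply Gaussian integration by parts to $\langle b_i,F(z)\rangle L(\Gamma)$ in the direction $b_iy^\top$. Summing over $i$ and over transcripts, and averaging over the seed, gives
$$\langle y,v_s\rangle\,\mathbb E\operatorname{div}F(z)=\mathbb E\langle F(z),d\,\Gamma y-\xi\rangle\le d\sqrt{y^\top(I+G)y},$$
where the inequality uses (5). Choosing $y=(I+G)^{-1}v_s$ shows that, for $d\ge18$,
$$v_s^\top(I+G)^{-1}v_s\le32\epsilon^2\Big(\frac d{d-1}\Big)^2\le36\epsilon^2.\tag{6}$$

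*Step 3: extracting a subspace.* Let $V$ be spanned by the eigenvectors of $G$ with eigenvalue at least $1$. Then $I-P_V\preceq2(I+G)^{-1}$, so (6) gives $\operatorname{dist}(v_s,V)\le\sqrt{72}\,\epsilon<9\epsilon$ for all $s$. Therefore
$$r_{9\epsilon}(\mathbf v)\le\dim V\le2\operatorname{tr}\big(G(I+G)^{-1}\big)=\frac{12}d\sum_sN_s\,v_s^\top(I+G)^{-1}v_s\le\frac{432\,\epsilon^2}d\sum_sN_s.$$
This proves part 2, even when only informative queries are counted. ∎

**Proof of Theorem 3.** Let $E$ be the set of even sizes in $[n/4,n/2]$, so $|E|\ge n/9$. In every instance below, $U$ depends only on the size at sizes outside $E$.

For $s\in E$ and $\mathbf m=e_s$, equation (3) gives $P\phi=a_s\theta_s$, since $\theta_{s-1}=0$. Moreover, $a_s\ge a_{s-1}$ and $\kappa(e_s)=a_s+a_{s-1}\le3$. On these instances, an $\epsilon$-accurate estimator therefore recovers all columns to within $2\epsilon$.

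*Part 1, the term $nr$.* Assign orthogonal vectors $v_s$ of norm $36\epsilon$ to $k=\min(r,|E|)$ sizes in $E$, and set the others to zero. The utility function of Theorem 2 then has $r_0(U)\le k$. Every subspace $V$ satisfies
$$\sum_s\operatorname{dist}(v_s,V)^2\ge(k-\dim V)(36\epsilon)^2,$$
so $r_{18\epsilon}(\mathbf v)\ge3k/4$. Theorem 2 with accuracy $2\epsilon$ gives $T=\Omega(nr/\epsilon^2)$.

*Part 2.* The distribution of the queries does not depend on $U$, so some $s\in E$ receives at most $9T/n$ of them in expectation. Use the preceding construction with $k=1$ at this size. Set $U=-1$ at smaller sizes and $U=1$ at larger sizes, which makes $U$ monotone. Only queries of size $s$ are informative, so $9T/n=\Omega(n/\epsilon^2)$.

*Part 1, the term $n\log n$, and part 4.* We use a standard bound for recovering noisy bits (cf. Feige et al., 1994). Let the answers be independent given $z\in\{0,1\}^E$. Suppose flipping $z_s$ affects only the answers of size $s$, each by Kullback–Leibler divergence at most $K$. If an estimator recovers every $z$ with probability at least $\frac23$, then
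$$KT\ge|E|\big(\tfrac23\log|E|-\log2\big).\tag{7}$$

To prove this, let $z^s$ be $z$ with bit $s$ flipped, let $q_s=\Pr_z(\text{output is }z^s)$, and let $T_s$ count the queries of size $s$. The chain rule and data processing give
$$K\,\mathbb E_{z^s}T_s\ge\tfrac23\log(1/q_s)-\log2.$$
Since $\sum_sq_s\le1$, Jensen's inequality gives $\sum_s\log(1/q_s)\ge|E|\log|E|$. Sum over $s$ and average over uniform $z$. As each $z^s$ is also uniform, (7) follows.

For part 1, let $U=0$ at sizes outside $E$. At size $s\in E$, use independent signs with means
$$8\epsilon z_s(\mathbb 1[1\in S]-\mathbb 1[2\in S]).$$
The mean of $\theta_s$ is $8\epsilon z_s(e_1-e_2)/c_s$, which has norm at least $4.8\epsilon$ when $z_s=1$. By (F), $U\in\mathcal U_1$ with probability $1-o(1)$, and estimates within $2\epsilon$ determine $z$. Apply (7) with $K=O(\epsilon^2)$.

For part 4, use the means $8\epsilon z_s/\sqrt n$ instead. By (F), $U\in\mathcal U_0$ with probability $1-o(1)$. For $\mathbf m=e_s$, we have $\langle\phi,\mathbf 1\rangle/\sqrt n=\sqrt n\,\bar u_s$, which is within $\epsilon/24$ of $8\epsilon z_s$. An error of at most $3\epsilon$ therefore determines $z_s$. Apply (7) with $K=O(\epsilon^2/n)$.

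*Part 3.* Suppose $T\le cn^{3/2}/\epsilon^2$ for a small constant $c$. Let $U_0$ consist of independent fair signs at sizes in $E$, and vanish elsewhere. Under $U_0$, some $s\in E$ receives at most $9T/n$ queries in expectation. With probability at least $0.99$, it receives at most $N=\lfloor900T/n\rfloor$.

Define $U_1$ by changing $U_0$ at this size to
$$U_1(S)=\operatorname{sign}(\langle u,x_S\rangle+\zeta_S).$$
Here $u\sim\mathcal N(0,\sigma^2P/d)$ with $\sigma=20\epsilon$, and the $\zeta_S$ are independent standard normals. Given $u$, the mean of $U_1(S)$ differs from $\sqrt{2/\pi}\,\langle u,x_S\rangle$ by at most $|\langle u,x_S\rangle|^3$. Since $\langle u,x_S\rangle\sim\mathcal N(0,\sigma^2)$, inequality (1) gives
$$\mathbb E\big\|\mathbb E[\theta_s\mid u]-\sqrt{2/\pi}\,u\big\|^2\le15\sigma^6.$$
The norm $\|u\|$ concentrates at $\sigma$. By (F), for small $\epsilon_0$ and large $n$, with probability at least $0.99$ we have $U_1\in\mathcal U_1$ and $\|\theta_s(U_1)\|\ge5\epsilon$. Likewise, with probability at least $0.99$, we have $U_0\in\mathcal U_0$ and $\|\theta_s(U_0)\|\le\epsilon/24$. The event $\|\hat\theta_s\|\ge3\epsilon$ thus has probability at least $0.74$ under $U_1$ and at most $0.26$ under $U_0$.

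Now draw the first $N$ coalitions of size $s$ in advance. They are distinct except with probability $N^22^{-n/2}=o(1)$. Given distinct coalitions, their utilities under $U_1$ are the signs of a centered Gaussian vector with covariance $I+B$, where
$$B_{ii}=0,\qquad B_{ij}=\frac{\sigma^2\langle x_{S_i},x_{S_j}\rangle}{(1+\sigma^2)d}\quad(i\ne j).$$
Under $U_0$, the same description holds with $B=0$. The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,I+B)$ is at most $\frac32\|B\|_F$ (Devroye et al., 2018, Theorem 1.1). For independent coalitions, $\mathbb E\langle x_{S_i},x_{S_j}\rangle^2=d$, so $\mathbb E\|B\|_F\le\sigma^2N/\sqrt d=O(c)$.

The two runs can therefore be coupled to have the same output except with probability $0.01+O(c)+o(1)$. For small $c$, this contradicts the gap between $0.74$ and $0.26$. ∎
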